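# Volterra Backstepping Boundary Control for Nonuniform Euler–Bernoulli Beams with a Clamped, Free or Other Conservative End

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volterra backstepping for the undamped Euler–Bernoulli (EB) beam has relied on a Schrödinger representation, which is available for a uniform beam with a sliding or hinged end. We show that this route fails for clamped and free ends, and we replace it. Our beam has smooth variable coefficients and any conservative static boundary condition at the uncontrolled end. The other end is pinned and carries one moment actuator, assumed to reach every mode. The feedback consists of a boundary spring, a boundary damper, and integral terms with smooth gains compatible with the boundary conditions. We prove that such a feedback is exponentially stabilizing if and only if a smooth Volterra transformation maps the closed loop into another undamped beam with positive energy and a passive boundary damper. The kernel is unique and comes from a linear integral equation. Explicit gains then give Volterra backstepping at any prescribed decay rate.

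## I. Introduction

The EB equation is the basic model of slender structures such as flexible arms, masts and cantilevers, and its boundary control has a long history. Passive dampers give exponential decay for uniform [4] and nonuniform [5] beams, at a rate limited by the plant. Arbitrary rates can be obtained by pole assignment [6], Gramians [7] or Fredholm transformations [8]. Fredholm transformations are also the tool used for the fourth-order Kuramoto–Sivashinsky equation in [9], [10].

Backstepping asks for more than a decay rate. It seeks a Volterra change of variables that turns the closed loop into a PDE with local, physically meaningful terms [11], [12]. Smyshlyaev, Guo and Krstic [3] achieved this for the uniform beam with a sliding end and two actuators, by writing the beam as a Schrödinger equation.

Biazetto, de Andrade, Oliveira and Krstic [1] built an extremum seeking compensator on that design. They left open whether the connection with the Schrödinger equation survives under other boundary conditions. Their later paper [2] also treats the uniform sliding beam. To our knowledge, no Volterra design has been available for the undamped EB beam with a clamped or free end, or with general variable coefficients.

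In this paper we prove three results.

1. For a uniform beam with a clamped or free end, no Volterra transformation with $C^2$ kernels leads to the damped Schrödinger target of [1]–[3] (Proposition 1).
2. For a smooth nonuniform beam with any conservative static end and no uncontrollable mode, *every* exponentially stabilizing feedback in the class (6) below is a Volterra backstepping controller, and conversely (Theorem 1). The target is a beam with the same mass and rigidity, a new axial load and elastic foundation, and a passive boundary damper.
3. For these beams, Volterra backstepping attains every decay rate with one actuator (Theorem 2).

We never solve a fourth-order kernel PDE. Instead, we construct a Bezout operator for the feedback, show that stability makes it positive, and take its triangular factor. The transformed beam operator is then both triangular and symmetric, which forces it to be a differential operator.

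Several ingredients are classical. In finite dimensions, this argument relates Hermite's stability test to the Schwarz form [13]. Bezout operators for entire functions were studied by Sakhnovich [14], and triangular factorization by Gohberg and Krein [15]. McLaughlin [16] used Gelfand–Levitan kernels to construct fourth-order operators from spectral data. Undamped targets with a boundary damper appear for the wave equation in [17]. The new results are the obstruction and the equivalence between stabilization and Volterra backstepping. Rapid stabilizability by itself is not new.

Section II states the problem. Section III constructs the transformation and the gains, and Section IV proves the main theorems. Section V gives a closed-form example, and Section VI concludes.

## II. Problem Formulation

### A. Euler–Bernoulli Beam Mathematical Model

For $x\in[0,1]$ and $t\ge0$, consider

$$\rho u_{tt}+(Eu_{xx})_{xx}-(Nu_x)_x+qu=0,\tag{1}$$

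$$d(u)\in Z,\qquad r(u)-S\,d(u)\in Z^\perp,\tag{2}$$

$$u(t,1)=0,\qquad E(1)u_{xx}(t,1)=U(t).\tag{3}$$

The density $\rho>0$, rigidity $E>0$, axial load $N$ and foundation stiffness $q$ are real functions in $C^\infty[0,1]$. In (2), $Z$ is a subspace of $\mathbb R^2$, $S$ is a real symmetric matrix, and

$$d(u)=(u,\,u_x)|_{x=0},\qquad r(u)=\big(Nu_x-(Eu_{xx})_x,\;Eu_{xx}\big)|_{x=0}.$$

With $S=0$, the choices $Z=\{0\}$, $\mathbb R^2$, $\{0\}\times\mathbb R$ and $\mathbb R\times\{0\}$ give the clamped, free, hinged and sliding ends. In general, (2) describes exactly the two-dimensional spaces of Cauchy data on which $r(u)\cdot d(v)-d(u)\cdot r(v)$ vanishes. We call these ends *conservative*. No sign is imposed on $N$, $q$ or $S$, so the plant may be unstable.

Let $H=L^2(0,1)$ and $\langle u,v\rangle=\int_0^1\rho uv\,dx$. For complex functions we keep this bracket bilinear and put $\|u\|^2=\langle u,\bar u\rangle$. Define

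$$Lu=\rho^{-1}\big[(Eu'')''-(Nu')'+qu\big],\qquad \Theta u=u'(1),\qquad Mu=E(1)u''(1),$$

$$V=\{u\in H^2: d(u)\in Z,\ u(1)=0\},\qquad D=\{u\in H^4: (2)\text{ holds},\ u(1)=0\}.$$

Integration by parts gives, for $u\in D$ and $v\in V$,

$$\langle Lu,v\rangle=a(u,v)-Mu\,\Theta v,\qquad a(u,v)=\int_0^1(Eu''v''+Nu'v'+quv)\,dx+Sd(u)\cdot d(v).\tag{4}$$

For linear functionals, write $(\alpha\wedge\alpha')(u,v)=\alpha(u)\alpha'(v)-\alpha'(u)\alpha(v)$, and identify $h\in H$ with $\langle h,\cdot\rangle$. Green's formula then reads

$$\langle Lu,v\rangle-\langle u,Lv\rangle=(\Theta\wedge M)(u,v),\qquad u,v\in D.\tag{5}$$

**Assumption 1.** No nonzero $u\in D$ satisfies $Lu=\lambda u$ for some $\lambda$ together with $\Theta u=Mu=0$.

This assumption is in force throughout. It is necessary for stabilization, since by (5) the component of a solution along such a mode is undamped and does not depend on $U$.

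It holds for all $\rho,E$ and all four classical ends when $N=q=0$ and $S=0$. Indeed, (4) then gives $\lambda>0$. In the variable $1-x$, the vector $(u,u',Eu'',(Eu'')')$ solves a cyclic system with positive couplings and starts, after scaling, at $(0,0,0,1)$. All four components are therefore positive at the uncontrolled end, which contradicts (2).

### B. Control Problem

We consider the feedback laws

$$U=-\gamma\,\Theta u-\langle f,u\rangle-\kappa\big(\Theta u_t+\langle g,u_t\rangle\big),\tag{6}$$

where $\kappa>0$, $\gamma\in\mathbb R$, and $f,g$ are real elements of

$$D^\infty=\{h\in C^\infty[0,1]: L^jh\in D\text{ for all }j\ge0\}.$$

This space contains $C_c^\infty(0,1)$ and all finite combinations of modes. Put

$$\tilde\Theta=\Theta+g,\qquad \tilde M=M+\gamma\Theta+f.$$

The closed-loop operator on $\mathcal H=V\times H$ is

$$\mathcal A(u,v)=(v,-Lu),\qquad D(\mathcal A)=\{(u,v)\in D\times V:\tilde Mu+\kappa\tilde\Theta v=0\}.$$

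With $\mathcal T=\{0\le y\le x\le1\}$, we seek a transformation

$$w(x)=(Tu)(x)=u(x)+\int_0^xk(x,y)u(y)\rho(y)\,dy,\qquad k\in C^\infty(\mathcal T;\mathbb R),\tag{7}$$

into the target

$$\rho w_{tt}+(Ew_{xx})_{xx}-(\tilde Nw_x)_x+\tilde qw=0,\tag{8}$$

$$w(t,1)=0,\qquad E(1)w_{xx}(t,1)=-\gamma w_x(t,1)-\kappa w_{xt}(t,1).\tag{9}$$

Here $\tilde N,\tilde q$ are real and smooth, and the end $x=0$ is conservative with data $(\tilde Z,\tilde S)$. Let $\tilde L,\tilde D,\tilde V,\tilde a$ be the objects of Section II-A for this beam, and put $\tilde a_\gamma(w,z)=\tilde a(w,z)+\gamma\,\Theta w\,\Theta z$.

**Definition 1.** The law (6) is a *Volterra backstepping controller* if there are such a transformation and target with

$$TD=\tilde D,\qquad TL=\tilde LT,\quad \Theta T=\tilde\Theta,\quad (M+\gamma\Theta)T=\tilde M\quad\text{on }D,\tag{10}$$

and with $\tilde a_\gamma(w,\bar w)\ge\varepsilon\|w\|_{H^2}^2$ on $\tilde V$ for some $\varepsilon>0$.

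The map $T$ is an automorphism of every Sobolev space $H^j(0,1)$, and $D$ is dense in $V$. Hence (10) makes the closed loop similar to the target in the energy space. Real classical solutions of the target satisfy

$$\frac{d}{dt}\big[\tilde a_\gamma(w,w)+\|w_t\|^2\big]=-2\kappa\,w_{xt}(t,1)^2.$$

Also $w(t,0)=u(t,0)$, so the transformation preserves the input of the static map in [1].

## III. Backstepping Boundary Control Design

### A. The Schrödinger Representation for Clamped and Free Ends

In this subsection $\rho=E=1$ and $N=q=0$. The variable $v=u_t-iu_{xx}$ satisfies $v_t=-iv_{xx}$. At a free end, $v(t,0)$ and $v_x(t,0)$ are real, and at a clamped end they are imaginary. We allow the general real-linear transformation

$$w=v-\int_0^x\big[k_1(x,y)v(y)+k_2(x,y)\bar v(y)\big]dy,\qquad k_1,k_2\in C^2(\mathcal T;\mathbb C).\tag{11}$$

Let $c(x)$ be real and smooth. We say that (11) maps the beam into

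$$w_t=-iw_{xx}-c(x)w\tag{12}$$

if (12) holds, with $v_t=-iv_{xx}$, for every smooth profile $v$ satisfying the conditions at $x=0$. No boundary condition is required of $w$.

**Proposition 1.** *For a clamped or free end, such kernels exist if and only if $c=0$ on $[0,\frac12]$. In that case $w=v$ on $[0,\frac12]$. For constant $c\ne0$, there are no such kernels even if one subtracts $\eta_0(x)u(t,0)+\eta_1(x)u_x(t,0)$, with $\eta_j\in C^2$, from (11).*

*Proof.* Substitute (11) into (12) and integrate by parts. The coefficients of $v$ and $\bar v$ in the integrals and at $y=x$ must vanish separately. This gives

$$k_{1,xx}-k_{1,yy}=ick_1,\qquad \tfrac{d}{dx}k_1(x,x)=-\tfrac i2c(x),$$

$$k_{2,xx}+k_{2,yy}=ick_2,\qquad k_2(x,x)=k_{2,x}(x,x)=0.$$

Extended by zero across the diagonal, $k_2$ is an $H^2$ solution of an elliptic equation on the square, and it vanishes on an open set. Carleman's unique continuation theorem for $|\Delta k|\le C|k|$ [18] gives $k_2=0$.

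The remaining terms require $k_1(x,0)v_x(0)=k_{1,y}(x,0)v(0)$. Since $v(0)$ and $v_x(0)$ vary independently, $k_1$ has zero Cauchy data on $y=0$. By uniqueness for the wave equation, $k_1=0$ for $x+y\le1$. Thus $c=0$ and $w=v$ on $[0,\frac12]$.

Conversely, let $c=0$ on $[0,\frac12]$. Solve the Goursat problem for $k_1$ on $|y|\le x$ with $k_1(x,-x)=0$ and $k_1(x,x)=-\frac i2\int_0^xc$. The solution is smooth and vanishes for $x+y\le1$, so all the conditions hold with $k_2=0$.

The extra terms vanish at a clamped end. At a free end they give $\eta_j''=ic\eta_j$, $k_1(x,0)=i\eta_1$ and $k_{1,y}(x,0)=-i\eta_0$. Hence $k_1=i(\eta_1(x)-y\eta_0(x))$ for $x+y\le1$. On $[0,\frac12]$, the function $k_1(x,x)$ is then a combination of $e^{\pm\sqrt{ic}\,x}$ and $xe^{\pm\sqrt{ic}\,x}$. Its derivative cannot be the nonzero constant $-ic/2$. ∎

We now return to the general beam (1)–(3).

### B. Modal Data and Closed-Loop Dynamics

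Let $A$ be the restriction of $L$ to $D\cap\ker\Theta$. It is self-adjoint and bounded below, with compact resolvent $G_z=(A-z)^{-1}$. Let $\varphi_n$ be real orthonormal eigenfunctions with increasing eigenvalues $\mu_n$, and put

$$b_n=M\varphi_n,\qquad \hat\mu_n=1+|\mu_n|,\qquad \omega_n=\sqrt{\mu_n}\ \text{ if }\mu_n>0.$$

By Assumption 1, the eigenvalues are simple and $b_n\ne0$.

**Lemma 1.** *There are $c_0,\beta>0$ such that $\omega_{n+1}-\omega_n\ge c_0n$ for large $n$ and $b_n^2/\mu_n\to\beta$. With $\xi(x)=\int_0^x(\rho/E)^{1/4}$ and $\ell=\xi(1)$, one has $\beta=4E(1)\xi'(1)/\ell$.*

*Proof.* Write $\mu_n=\nu^4$ and $\varphi_n=(\rho^3E)^{-1/8}\phi(\xi)$. Then $\int_0^\ell|\phi|^2=1$, and $\phi$ solves $\phi''''+p_2\phi''+p_1\phi'+p_0\phi=\nu^4\phi$ with fixed smooth $p_j$.

By Birkhoff's theorem [19, §4], this equation has four independent solutions whose derivatives of order $j\le3$ are $(\epsilon\nu)^je^{\epsilon\nu\xi}(1+O(1/\nu))$, where $\epsilon^4=1$. Hence, for some $\mathbf c=(c_1,\dots,c_4)$,

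$$\nu^{-j}\phi^{(j)}=i^jc_1e^{i\nu\xi}+(-i)^jc_2e^{-i\nu\xi}+(-1)^jc_3e^{-\nu\xi}+c_4e^{\nu(\xi-\ell)}+O(|\mathbf c|/\nu).$$

The two conditions in (2) have distinct leading orders $(j_1,j_2)$, equal to $(0,1)$, $(0,2)$, $(1,3)$ or $(2,3)$. Up to $O(|\mathbf c|/\nu)$, they read $(-i)^jc_1+i^jc_2+c_3=0$ for $j=j_1,j_2$. Subtracting gives $c_2=\eta c_1$ to this accuracy, with a fixed $\eta$ of modulus one.

To the same accuracy, $\phi(\ell)=\phi'(\ell)=0$ gives $c_2e^{-i\nu\ell}=ic_1e^{i\nu\ell}$ and $c_4=-(1+i)c_1e^{i\nu\ell}$. Therefore $|\mathbf c|=O(|c_1|)$, and

$$e^{2i\nu\ell}\to-i\eta,\qquad 2\ell|c_1|^2\to1,\qquad \nu^{-4}|\phi''(\ell)|^2\to4/\ell.$$

The last limit gives $\beta$. The first shows that the numbers $\nu$ approach an arithmetic progression of step $\pi/\ell$. Two of them cannot approach the same point, since their orthonormal eigenfunctions would become parallel in $L^2$. Consecutive large values of $\nu$ thus differ by at least $\pi/(2\ell)$, which gives the gap for $\omega_n=\nu^2$. ∎

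For $z\notin\{\mu_n\}$, let $\psi_z\in D$ be the unique solution of $L\psi_z=z\psi_z$, $\Theta\psi_z=1$. It equals $e_0-G_z(L-z)e_0$ for any $e_0\in D$ with $\Theta e_0=1$. Put $m(z)=M\psi_z$ and fix a real $\zeta<\mu_1$. Formula (5) gives

$$\psi_z=\sum_n\frac{b_n\varphi_n}{z-\mu_n},\qquad m(z)=m(\zeta)+(\zeta-z)\sum_n\frac{\beta_n}{\mu_n-z},\qquad \beta_n=\frac{b_n^2}{\mu_n-\zeta}\to\beta.\tag{13}$$

If $u\in D$ and $Lu=\mu_nu$, then (5) gives $b_n\Theta u=0$. Hence the solutions of $Lu=zu$ in $D$ form a one-dimensional space for every $z\in\mathbb C$.

**Lemma 2.** *The operator $\mathcal A$ generates a $C_0$-semigroup and has compact resolvent. If $0\le c<\beta/(2\kappa)$, it has finitely many eigenvalues in $\operatorname{Re}s\ge-c$. If it has none there, then $\|e^{t\mathcal A}\|\le Ce^{-(c+\varepsilon)t}$ for some $C,\varepsilon>0$.*

*Proof.* Fix $c'\in(c,\beta/(2\kappa))$. We bound the resolvent for $\operatorname{Re}s\ge-c'$ and large $|s|$. Let $i\omega$ be a point of $\{\pm i\omega_n\}$ nearest to $s$, and put $\delta=|s-i\omega|$.

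*Step 1: a scalar estimate.* The sum of $|s-i\omega'|^{-1}$ over the other points $i\omega'$ tends to zero as $|s|\to\infty$. Indeed, $|s-i\omega'|\ge|\omega-\omega'|/2$. If $\omega=\pm\omega_n$ with $n\to\infty$, Lemma 1 bounds the sum by $C\sum_{j\ne n}|n^2-j^2|^{-1}\to0$. If $n$ stays bounded, dominated convergence applies.

Put $\psi=\psi_{-s^2}$ and $\Delta(s)=s^{-1}\tilde M\psi+\kappa\tilde\Theta\psi$. With $f_n=\langle f,\varphi_n\rangle$ and $g_n=\langle g,\varphi_n\rangle$, (13) gives

$$\Delta(s)=\kappa+\frac{m(\zeta)+\gamma}{s}+\sum_n\frac{\beta_n(s+\zeta/s)-b_n(f_n/s+\kappa g_n)}{s^2+\mu_n}.$$

Expand in partial fractions, and use $b_n=O(\omega_n)$, $g_n\to0$ and the preceding estimate. We obtain

$$\Delta(s)=\kappa\,\frac{s-i\omega+\beta/(2\kappa)}{s-i\omega}+o(1+\delta^{-1}).$$

Since $c'<\beta/(2\kappa)$, it follows that $|\Delta(s)|\ge C^{-1}(1+\delta^{-1})$ for large $|s|$. Such $s$ are therefore not eigenvalues. Neither are the points $\pm i\omega_n$ for large $n$, because $b_n+f_n\pm i\kappa\omega_ng_n\ne0$.

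*Step 2: the resolvent for $\delta\ge c'$.* Here Step 1 gives

$$\sum_n\frac{|s|^2+\hat\mu_n}{|s^2+\mu_n|^2}\le C.\tag{14}$$

First take $Y=(u_0,v_0)$ in $\mathcal H_0=(V\cap\ker\Theta)\times H$. On this space $\|Y\|^2$ is equivalent to $\sum_n(\hat\mu_n|\langle u_0,\varphi_n\rangle|^2+|\langle v_0,\varphi_n\rangle|^2)$. Put $u_1=G_{-s^2}(v_0+su_0)$ and $v_1=su_1-u_0$. Modal expansion, (14) and the Cauchy–Schwarz inequality give

$$\|u_1\|_{H^2}+\|v_1\|+|Mu_1|\le C\|Y\|,\qquad \|\psi\|\le C.$$

Since $L\psi=-s^2\psi$, interpolation also gives $\|\psi\|_{H^2}\le C|s|$. The equation $(s-\mathcal A)(u,v)=Y$ is solved by

$$(u,v)=(u_1,v_1)-\frac{Mu_1+\langle f,u_1\rangle+\kappa\langle g,v_1\rangle}{\Delta(s)}\,(\psi/s,\ \psi),$$

whose norm is at most $C\|Y\|$.

The space $\mathcal H_0$ has codimension one. Choose $Y_*\in D(\mathcal A)\setminus\mathcal H_0$ and write $\mathcal AY_*=\alpha Y_*+Y_0$ with $Y_0\in\mathcal H_0$. The identity $(s-\alpha)Y_*=(s-\mathcal A)Y_*+Y_0$ extends solvability and the bound to all of $\mathcal H$.

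*Step 3: conclusion.* Use the equivalent squared norm $a(u,\bar u)+\lambda_0\|u\|^2+\|v\|^2$, with $\lambda_0$ large. For $Y=(u,v)\in D(\mathcal A)$, (4) gives

$$\operatorname{Re}(\mathcal AY,Y)_{\mathcal H}\le C\|Y\|^2+C\|Y\||\Theta v|-\kappa|\Theta v|^2\le C'\|Y\|^2.$$

With Step 2, the Lumer–Phillips theorem gives generation. The resolvent is compact because $D(\mathcal A)\subset H^4\times H^2$.

The discs $\delta\le c'$ with large $|\omega|$ contain no spectrum, so the maximum principle extends the resolvent bound to them. This proves finiteness. If there is no eigenvalue in $\operatorname{Re}s\ge-c$, the resolvent is bounded on that half-plane. The Gearhart–Prüss theorem [20] states that a semigroup on a Hilbert space is exponentially stable if the resolvent of its generator is bounded on the right half-plane. Apply it to $\mathcal A+c$. ∎

### C. The Bezout Operator of the Feedback

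For a bounded operator $X$ on $H$, define a bilinear form on $D$ by

$$[X](u,v)=\langle XLu,v\rangle-\langle Xu,Lv\rangle.$$

Green's formula says $[I]=\Theta\wedge M$. The next lemma gives the same formula for the feedback functionals.

**Lemma 3.** *There is a unique bounded operator $P$ with*

$$[P]=\tilde\Theta\wedge\tilde M.\tag{15}$$

*It has the form $P=I+F$, where $(Fu)(x)=\int_0^1F(x,y)u(y)\rho(y)\,dy$ maps $H$ into $D$. The kernel is real, symmetric and continuous on the square, and smooth on $\mathcal T$. In particular, $F(1,y)=0$.*

*Proof.* If $[X]=0$, then $(z-\mu_n)\langle X\psi_z,\varphi_n\rangle=0$ for all $n$. Thus $X\psi_z=0$, and taking residues in (13) gives $X=0$. This proves uniqueness, and it also shows that a solution is real.

Fix $j\ge0$. Let $\mathcal B$ be the Banach space of operators that map $H$ boundedly into $D\subset H^4$ and have a symmetric kernel in $C^j(\mathcal T)$, with the sum of the two norms. By uniqueness, it suffices to find $F\in\mathcal B$ for each $j$. Since

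$$\tilde\Theta\wedge\tilde M-\Theta\wedge M=(\gamma g-f)\wedge\Theta+g\wedge M+g\wedge f,$$

we need to represent $h\wedge\Theta$, $h\wedge M$ and $h\wedge h_*$, for $h,h_*\in D^\infty$, as $[X]$ with $X\in\mathcal B$.

*Step 1: three identities.* Write $(e\otimes e_*)u=\langle e_*,u\rangle e$. If $e\in D$ and $Le=\lambda e$, then (5) gives $\langle Lu,e\rangle=\lambda\langle u,e\rangle+B_eu$, where $B_e=(Me)\Theta-(\Theta e)M$. For two such functions,

$$[e\otimes e_*+e_*\otimes e]=(\lambda-\lambda_*)\,e\wedge e_*+B_e\wedge e_*+B_{e_*}\wedge e.\tag{16}$$

Also $G_z(L-z)u=u-(\Theta u)\psi_z$ for $u\in D$. Together with (16), this yields

$$[G_z]=\psi_z\wedge\Theta,\qquad [\psi_z\otimes\psi_z+m(z)G_z]=\psi_z\wedge M.\tag{17}$$

*Step 2: polynomial bounds.* Let $z$ stay at least a fixed distance from $\{\mu_n\}$. The estimates $\|u\|_{H^{i+4}}\le C_i(\|Lu\|_{H^i}+\|u\|)$ bound each Sobolev norm of $\varphi_n$ by a power of $\hat\mu_n$. They also bound $m(z)$, each Sobolev norm of $\psi_z$, and $\|G_z\|_{H\to H^4}$ by powers of $1+|z|$.

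For the kernel of $G_z$, use

$$G_z=\sum_{i<K}(z-\zeta)^iG_\zeta^{i+1}+\sum_n\Big(\frac{z-\zeta}{\mu_n-\zeta}\Big)^K\frac{\varphi_n\otimes\varphi_n}{\mu_n-z}.$$

The Green function of $A-\zeta$ and its iterates are smooth on $\mathcal T$. For large $K$, the last series converges in $C^j([0,1]^2)$, since $\sum\hat\mu_n^{-1}<\infty$. Hence $\|G_z\|_{\mathcal B}$ grows at most polynomially in $|z|$.

Integrate (17) around $\mu_n$ on circles of a fixed small radius. The residue of $\psi_z$ is $b_n\varphi_n$, and $|b_n|$ is bounded below. Thus, for some $p$ depending on $j$, the forms $\varphi_n\wedge\Theta$ and $\varphi_n\wedge M$ have representatives of norm $O(\hat\mu_n^p)$.

The $\mu_n$ are uniformly separated. After increasing $p$, (16) therefore gives representatives of $\varphi_n\wedge\varphi_i$ with norm $O(\hat\mu_n^p\hat\mu_i^p)$. For fixed $z,z'<\mu_1$, it also represents $\psi_z\wedge\psi_{z'}$, and it represents $\psi_z\wedge\varphi_n$ with norm $O(\hat\mu_n^p)$.

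*Step 3: general gains.* Fix distinct real $z_0,\dots,z_p<\mu_1$, and let $h\in D^\infty$. A Vandermonde system gives numbers $\alpha_i$ such that $h_0=h-\sum_i\alpha_i\psi_{z_i}$ satisfies $\Theta L^ih_0=0$ for $0\le i\le p$. Then $h_0\in D(A^{p+1})$, so $\langle h_0,\varphi_n\rangle=O(\hat\mu_n^{-p-1})$.

Expand $h$ and $h_*$ in this way and use bilinearity. The resulting series of representatives converge absolutely in $\mathcal B$. ∎

### D. The Backstepping Transformation and Its Inverse

**Lemma 4.** *Suppose $P\ge\varepsilon I$ for some $\varepsilon>0$. Then there is a unique $T$ of the form (7) with $P=T^*T$. The kernel $l$ of $T^{-1}$ is the unique solution of*

$$l(x,y)+F(x,y)+\int_y^1F(x,\tau)l(\tau,y)\rho(\tau)\,d\tau=0,\qquad (x,y)\in\mathcal T,\tag{18}$$

*and*

$$k(x,y)=F(x,y)+\int_x^1l(\tau,x)F(\tau,y)\rho(\tau)\,d\tau.\tag{19}$$

*Both kernels are smooth on $\mathcal T$, and $k(1,\cdot)=l(1,\cdot)=0$.*

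*Proof.* On $C[0,1]$ define $(F_yh)(x)=\int_y^1F(x,\tau)h(\tau)\rho(\tau)\,d\tau$. These compact operators are norm continuous and strongly $C^1$ in $y$. The compression of $P$ to $L^2(y,1)$ is positive definite, so $I+F_y$ is injective and hence invertible. Thus

$$(I+F_y)\,l(\cdot,y)=\Gamma(\cdot,y)\quad\text{on }[y,1]$$

has a unique solution $l\in C(\mathcal T)$ for each $\Gamma\in C(\mathcal T)$. To see this, extend $\Gamma$ to the square and then restrict.

We show by induction that $\Gamma\in C^j(\mathcal T)$ implies $l\in C^j(\mathcal T)$. Assume the claim for $j-1$, so that $l\in C^{j-1}$. Since $F$ is continuous across the diagonal, differentiation gives

$$l_x=\Gamma_x-\int_y^1\partial_xF(x,\tau)l(\tau,y)\rho(\tau)\,d\tau,\qquad (I+F_y)\,l_y=\Gamma_y+F(x,y)l(y,y)\rho(y).$$

Splitting the first integral at $\tau=x$ shows that $l_x\in C^{j-1}$. The induction hypothesis, applied to the second equation, gives $l_y\in C^{j-1}$. Taking $\Gamma=-F$ gives a smooth solution of (18).

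Let $J$ be the operator of the form (7) with kernel $l$. Equation (18) says that the kernel of $PJ-I$ is supported in $y\ge x$. The same is then true of $J^*PJ-I$. This operator is symmetric, so it vanishes. Hence $T=J^{-1}=J^*P$ satisfies $P=T^*T$, and its kernel is (19). Conversely, $P=T^*T$ implies $PT^{-1}=T^*$ and hence (18), which proves uniqueness. The values at $x=1$ follow from $F(1,\cdot)=0$. ∎

### E. Target System of the Euler–Bernoulli Beam Equation

We shall use a *cut-off argument*. Multiplying a function by smooth cut-offs that equal one near $x=0$ and $x=1$, with shrinking supports, preserves its boundary derivatives and makes it tend to zero in $H$.

**Lemma 5.** *The transformation of Lemma 4 satisfies (10) for a target beam with real smooth $\tilde N,\tilde q$ and a conservative end. For a clamped, hinged or free end, $\tilde Z=Z$.*

*Proof.* We have $(Tu)(1)=u(1)$. The Cauchy data $(w,w',w'',w''')(0)$ of $w=Tu$ are obtained from those of $u$ by a triangular matrix with unit diagonal. Hence $TD$ consists of all $w\in H^4$ with $w(1)=0$ whose Cauchy data at $0$ lie in a certain two-dimensional space $\Lambda$.

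Differentiation and integration by parts give, for $w\in H^4$,

$$TLT^{-1}w=L_1w+Qw+Bw,\qquad Bw=\sum_{i=0}^3h_i(x)\,w^{(i)}(0).$$

Here $L_1$ is a fourth-order differential operator with real smooth coefficients and leading coefficient $E/\rho$. The operator $Q$ is an integral operator with a smooth kernel on $\mathcal T$ and zero kernel elsewhere, and the $h_i$ are smooth.

Since $l(1,1)=0$ and $w(1)=0$, there are smooth $f_*,g_*$ such that, on $TD$,

$$\tilde\Theta T^{-1}=\Theta+g_*,\qquad \tilde MT^{-1}=M+\gamma\Theta+f_*.$$

Because $P=T^*T$, identity (15) becomes, for $w,z\in TD$,

$$\langle(L_1+Q+B)w,z\rangle-\langle w,(L_1+Q+B)z\rangle=\big((\Theta+g_*)\wedge(M+\gamma\Theta+f_*)\big)(w,z).\tag{20}$$

We draw four conclusions from (20).

*(a) $L_1$ is a beam operator.* Take $w,z\in C_c^\infty(0,1)$. Then the difference between $L_1$ and its formal adjoint agrees on test functions with a compact operator. Applying it to $w(x)e^{i\nu x}$ and letting $\nu\to\infty$ shows that this differential operator is zero. Thus $\rho(L_1-L)$ is real, formally symmetric with respect to $dx$, and of order at most three. Every such operator has the form $w\mapsto-(n_1w')'+q_1w$. So $L_1=\tilde L$, with $\tilde N=N+n_1$ and $\tilde q=q+q_1$.

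*(b) The extra boundary terms vanish.* Take $z\in C_c^\infty(0,1)$ and $w\in TD$. The terms containing $L_1$ cancel, and the cut-off argument applied to $w$ leaves

$$\langle Bw,z\rangle=\Theta w\,\langle f_*,z\rangle-(Mw+\gamma\Theta w)\langle g_*,z\rangle.$$

The Cauchy data in $\Lambda$ and the numbers $\Theta w$, $Mw$ can be prescribed independently. Therefore $B=0$ on $TD$, and $f_*=g_*=0$.

*(c) The integral term vanishes.* On test functions, (20) now says $Q=Q^*$. Since $Q$ is triangular, $Q=0$.

*(d) The end is conservative.* What remains of (20) is $\langle\tilde Lw,z\rangle-\langle w,\tilde Lz\rangle=(\Theta\wedge M)(w,z)$. So the boundary form of $\tilde L$ at $x=0$ vanishes on $\Lambda$, and $\Lambda$ has the form (2).

Finally, $\tilde Z$ is the image of $Z$ under $(d_0,d_1)\mapsto(d_0,\ d_1+\rho(0)k(0,0)d_0)$. This map preserves $\{0\}$, $\{0\}\times\mathbb R$ and $\mathbb R^2$. ∎

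### F. Control Laws

The following gains carry out a finite pole assignment inside the class (6). Given $c>0$, fix $0<\kappa<\beta/(2c)$.

Let $y_1,y_2$ be independent solutions of $Ly=zy$ satisfying (2), with fixed real Cauchy data at $0$, and put

$$\Phi_z=y_2(1,z)\,y_1(\cdot,z)-y_1(1,z)\,y_2(\cdot,z).$$

This element of $D$ is entire in $z$. It never vanishes, since otherwise $y_1$ and $y_2$ would both lie in $D$. The eigenvalues of $\mathcal A$ are therefore the zeros of

$$\chi(s)=(\tilde M+\kappa s\tilde\Theta)\Phi_{-s^2}.$$

For the damper alone, this function is $\chi_0(s)=(M+\kappa s\Theta)\Phi_{-s^2}$. By Lemma 2, it has finitely many distinct zeros $s_j$ in $\operatorname{Re}s\ge-c$. Let $\pi_0$ be the real monic polynomial with these zeros and their multiplicities.

Choose a real monic polynomial $\pi_1$ of the same degree with all zeros in $\operatorname{Re}s<-c$. Put $h=\pi_1/\pi_0-1$ and

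$$\gamma=\kappa\sum_j\operatorname*{Res}_{\sigma=s_j}h(\sigma),\qquad f=\sum_j\operatorname*{Res}_{\sigma=s_j}\sigma h(\sigma)\psi_{-\sigma^2},\qquad g=\frac1\kappa\sum_j\operatorname*{Res}_{\sigma=s_j}h(\sigma)\psi_{-\sigma^2}.\tag{21}$$

**Lemma 6.** *The gains (21) are real, $f,g\in D^\infty$, and $\chi=\chi_0\pi_1/\pi_0$.*

*Proof.* If $\Theta\Phi_{-s_j^2}=0$, then $\chi_0(s_j)=0$ gives $M\Phi_{-s_j^2}=0$, contrary to Assumption 1. So $\psi_z=\Phi_z/\Theta\Phi_z$ is analytic near $-s_j^2$. Its derivatives in $z$ lie in $D$ and span an $L$-invariant space, so they lie in $D^\infty$. The gains are real by conjugation symmetry.

Apply (5) to $\Phi=\Phi_{-s^2}$ and $\psi_{-\sigma^2}$. This gives

$$\chi_0(s)=(s-\sigma)\big[(s+\sigma)\langle\Phi,\psi_{-\sigma^2}\rangle+\kappa\Theta\Phi\big]+\big(m(-\sigma^2)+\kappa\sigma\big)\Theta\Phi.$$

For $s\notin\{s_j\}$, multiply by $h(\sigma)/(s-\sigma)$ and sum the residues at the $s_j$. The last term contributes nothing, because $m(-\sigma^2)+\kappa\sigma=\chi_0(\sigma)/\Theta\Phi_{-\sigma^2}$ cancels the poles of $h$. Since $h$ is strictly proper, we obtain

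$$h(s)\chi_0(s)=\langle f,\Phi\rangle+\kappa s\langle g,\Phi\rangle+\gamma\Theta\Phi=\chi(s)-\chi_0(s).\qquad∎$$

## IV. Stability Analysis

On $D$ define

$$a_P(u,v)=\langle PLu,v\rangle+\tilde Mu\,\tilde\Theta v.$$

This form is symmetric by (15). We can now state the main result.

**Theorem 1.** *Consider the beam (1)–(3), with smooth coefficients and under Assumption 1. Let the feedback be (6), with $\kappa>0$, $\gamma\in\mathbb R$ and real $f,g\in D^\infty$. The following are equivalent.*

1. *The closed loop is exponentially stable in $\mathcal H$.*
2. *The operator $\mathcal A$ has no eigenvalue with $\operatorname{Re}s\ge0$.*
3. *$P\ge\varepsilon I$ for some $\varepsilon>0$, and $a_P(u,u)>0$ for all real nonzero $u\in D$.*
4. *The feedback is a Volterra backstepping controller.*

*In this case the kernel is unique, is given by (18)–(19), and does not depend on $\kappa$.*

*Proof.* **2 ⇒ 1.** This is Lemma 2 with $c=0$.

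**1 ⇒ 4.** Take a real initial state in $D(\mathcal A^2)$. Then $u$ is a $C^1$ function of $t$ with values in $D$, and $(u,u_t)\to0$ in $H^4\times H^2$. The function $W=a_P(u,u)+\langle Pu_t,u_t\rangle$ therefore tends to zero. Moreover,

$$\dot W=2a_P(u,u_t)-2\langle PLu,u_t\rangle=2\,\tilde Mu\,\tilde\Theta u_t=-2\kappa(\tilde\Theta u_t)^2.$$

Hence $W(0)\ge0$. Since $D(\mathcal A^2)$ is dense in $D(\mathcal A)$ for the graph norm,

$$a_P(u,u)+\langle Pv,v\rangle\ge0\qquad\text{for all real }(u,v)\in D(\mathcal A).\tag{22}$$

Take $u=0$ and $v\in V\cap\ker\tilde\Theta$. These $v$ are dense in $H$, because $\tilde\Theta$ is unbounded in the norm of $H$. Thus $P\ge0$.

Next let $v\in\ker P$. Then $v=-Fv\in D$, and (15) gives

$$-\langle u,PLv\rangle=\tilde\Theta u\,\tilde Mv-\tilde Mu\,\tilde\Theta v,\qquad u\in D.$$

The cut-off argument applied to $u$ shows that $\tilde\Theta v=\tilde Mv=0$, and then $PLv=0$. So $L$ maps the finite-dimensional space $\ker P$ into itself.

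If this space were nontrivial, it would contain a possibly complex $v\ne0$ with $Lv=\lambda v$ and $\tilde\Theta v=\tilde Mv=0$. Both numbers $\pm\sqrt{-\lambda}$ would then be eigenvalues of $\mathcal A$, contradicting stability. Hence $\ker P=\{0\}$. Since $F$ is compact, $P\ge\varepsilon I$.

Lemmas 4 and 5 now give $T$ and a target satisfying (10). By (4) for the target,

$$\tilde a_\gamma(Tu,Tv)=a_P(u,v),\qquad u,v\in D.\tag{23}$$

The self-adjoint operator $\tilde A$ of the form $\tilde a_\gamma$ on $\tilde V$ is $\tilde L$ restricted to $T(D\cap\ker\tilde M)$. It is nonnegative by (22) with $v=0$. It is injective because $0$ is not an eigenvalue of $\mathcal A$. Its resolvent is compact, so its lowest eigenvalue is positive. Together with Gårding's inequality, this makes $\tilde a_\gamma$ coercive in $H^2$.

**4 ⇒ 2.** Suppose $(u,su)$ is an eigenvector with $\operatorname{Re}s\ge0$, and put $w=Tu\ne0$. By (4) and (10),

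$$s^2\|w\|^2+\kappa s|\Theta w|^2+\tilde a_\gamma(w,\bar w)=0.$$

Coercivity gives $s\ne0$. Dividing by $s$ and taking real parts gives $\Theta w=0$, and the boundary condition then gives $Mw=0$. By Green's formula for the target,

$$\langle(L+s^2)v,T^*w\rangle=\langle(\tilde L+s^2)Tv,w\rangle=0,\qquad v\in D.$$

Taking $v=\psi_z$ gives $\langle\psi_z,T^*w\rangle=0$ for $z\ne-s^2$. The residues in (13) then give $T^*w=0$, a contradiction.

**4 ⇒ 3, and uniqueness.** Green's formula for the target and (10) give $[T^*T]=\tilde\Theta\wedge\tilde M$. By Lemma 3, $T^*T=P$. So $P\ge\varepsilon I$, and (23) gives the positivity of $a_P$. Lemma 4 identifies the kernel, and $\kappa$ does not appear in (15).

**3 ⇒ 4.** Lemmas 4 and 5 give $T$ and the target. By (23), the lowest eigenvalue of $\tilde A$ is positive, and coercivity follows as above. ∎

**Theorem 2.** *Consider the beam (1)–(3), with smooth coefficients and under Assumption 1. For every $c>0$ and $0<\kappa<\beta/(2c)$, the law (6) with gains (21) is a Volterra backstepping controller, and*

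$$\|(u,u_t)(t)\|_{H^2\times L^2}\le Ce^{-ct}\|(u,u_t)(0)\|_{H^2\times L^2}$$

*for all initial states in $\mathcal H$. The passive target (8)–(9) decays at the same rate. When $N=q=0$, this applies to all smooth positive $\rho,E$ with a clamped, free, hinged or sliding end.*

*Proof.* By Lemma 6, $\mathcal A$ has no eigenvalue in $\operatorname{Re}s\ge-c$. Lemma 2 gives the estimate. Theorem 1 gives the transformation, and similarity transfers the estimate to the target. Assumption 1 was verified for the classical ends in Section II-A. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, gains $(\gamma,f,g)$ that are exponentially stabilizing for one $\kappa>0$ are exponentially stabilizing for every $\kappa>0$.*

*Proof.* Statement 3 of Theorem 1 does not involve $\kappa$. ∎

**Corollary 2.** *Consider $u_t+Lu=0$ with (2)–(3), under Assumption 1. For every $c>0$ there are a feedback $U=-\gamma\Theta u-\langle f,u\rangle$ and a transformation (7) into $w_t+\tilde Aw+cw=0$. Here $\tilde A$ is a positive self-adjoint fourth-order differential operator with local boundary conditions. In particular, $\|w(t)\|\le e^{-ct}\|w(0)\|$.*

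*Proof.* Replacing $q$ by $q-c\rho$ replaces $L$ by $L-c$, and it preserves $D$ and Assumption 1. Theorem 2 for this beam gives $T(L-c)=\tilde AT$ on $D\cap\ker\tilde M$, with $\tilde A>0$. ∎

For example, take the linear Kuramoto–Sivashinsky operator $L=\partial_x^4+\lambda\partial_x^2$ with a hinged end, which is treated in [9] by a Fredholm transformation. Assumption 1 then says that $\lambda\ne\pi^2(i^2+j^2)$ for distinct positive integers $i,j$. Under this condition, Corollary 2 gives a Volterra design at any rate.

## V. A Closed-Form Example

Take $\rho=E=1$, $N=q=0$ and a free end. This is a flexible arm driven by a torque at its hub, and Proposition 1 excludes the Schrödinger design for it.

Let $\varphi=\varphi_1$ be the first cantilever mode, and choose $g=0$ and $f=\tau b_1\varphi$ with $\tau\in\mathbb R$. By (16), $P=I+\tau\,\varphi\otimes\varphi$. This operator is positive definite exactly when $\tau>-1$. In that case (18)–(19) give

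$$k(x,y)=\frac{\tau\varphi(x)\varphi(y)}{1+\tau\int_x^1\varphi^2},\qquad l(x,y)=-\frac{\tau\varphi(x)\varphi(y)}{1+\tau\int_y^1\varphi^2}.$$

Comparing the coefficients of $u''$ in $TLu=\tilde LTu$ gives the axial load of the target:

$$\tilde N(x)=4\frac{d}{dx}k(x,x)=-4\frac{d^2}{dx^2}\log\Big(1+\tau\int_x^1\varphi^2\Big).$$

Here $A>0$ and $\psi_0=x-1$. Writing $u=u_0+\alpha\psi_0$ with $u_0\in D(A)$, we find

$$a_P(u,u)=\langle PAu_0,u_0\rangle+\alpha^2\big(\gamma-\tau b_1^2/\mu_1\big).$$

The function $(\varphi'')^2-2\varphi'\varphi'''+\mu_1\varphi^2$ is constant. Its value at $x=1$ is $b_1^2$ and its integral is $4\mu_1$, so $b_1^2=4\mu_1$. Since $P$ commutes with $A$, Theorem 1 shows that, for any $\kappa>0$, the arm is exponentially stable if and only if

$$\tau>-1\qquad\text{and}\qquad\gamma>4\tau.$$

## VI. Conclusions

The Schrödinger-based Volterra design of [1]–[3] does not extend to clamped or free ends. With a passively damped beam as the target, Volterra backstepping applies to every smooth beam (1)–(3) whose modes are all reached by the moment actuator. It attains every decay rate, and it accounts for every exponentially stabilizing feedback in the class (6).

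The design uses the full state and known coefficients. The energy identity of the target shows passivity, while the value of the decay rate comes from the assigned spectrum. Tip masses, nonconservative ends, and the averaging analysis of an extremum seeking loop built on this compensator are not treated here.

## References

[1] P. H. F. Biazetto, G. A. de Andrade, T. R. Oliveira, M. Krstic, "Extremum seeking boundary control for Euler-Bernoulli beam PDEs," arXiv:2504.07772, 2025.

[2] P. H. F. Biazetto, G. A. de Andrade, T. R. Oliveira, M. Krstic, "Extremum seeking for static maps via boundary control of an Euler–Bernoulli PDE," arXiv:2611.39191, 2026.

[3] A. Smyshlyaev, B.-Z. Guo, M. Krstic, "Arbitrary decay rate for Euler-Bernoulli beam by backstepping boundary feedback," *IEEE Trans. Automat. Control*, vol. 54, pp. 1134–1140, 2009.

[4] G. Chen, S. G. Krantz, D. W. Ma, C. E. Wayne, H. H. West, "The Euler-Bernoulli beam equation with boundary energy dissipation," in *Operator Methods for Optimal Control Problems*, Dekker, 1987.

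[5] B.-Z. Guo, "Riesz basis property and exponential stability of controlled Euler–Bernoulli beam equations with variable coefficients," *SIAM J. Control Optim.*, vol. 40, 2002.

[6] S.-H. Sun, "On spectrum distribution of completely controllable linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[7] V. Komornik, "Rapid boundary stabilization of linear distributed systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[8] L. Gagnon, A. Hayat, S. Marx, S. Xiang, C. Zhang, "Quantitative Fredholm backstepping and rapid stabilization," arXiv:2605.17941, 2026.

[9] J.-M. Coron, Q. Lü, "Fredholm transform and local rapid stabilization for a Kuramoto–Sivashinsky equation," *J. Differential Equations*, vol. 259, 2015.

[10] L. Bhan, M. Krstic, Y. Shi, "Rapid Fredholm stabilization of the Kuramoto–Sivashinsky equation with unrestricted, spatially-varying anti-diffusion," arXiv:2610.08764, 2026.

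[11] R. Vazquez, J. Auriol, F. Bribiesca-Argomedo, M. Krstic, "Backstepping for partial differential equations: A survey," arXiv:2410.15146, 2024.

[12] M. Krstic, "The heavy chain PDE: Rapid stabilization by backstepping," arXiv:2609.14947, 2026.

[13] P. C. Parks, "A new proof of the Routh–Hurwitz stability criterion using the second method of Liapunov," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[14] L. A. Sakhnovich, "The operator Bezoutiant in the theory of the separation of roots of entire functions," *Funct. Anal. Appl.*, vol. 10, 1976.

[15] I. C. Gohberg, M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, AMS, 1970.

[16] J. R. McLaughlin, "An inverse eigenvalue problem of order four," *SIAM J. Math. Anal.*, vol. 7, 1976.

[17] M. Krstic, B.-Z. Guo, A. Balogh, A. Smyshlyaev, "Output-feedback stabilization of an unstable wave equation," *Automatica*, vol. 44, 2008.

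[18] T. Carleman, "Sur un problème d'unicité pour les systèmes d'équations aux dérivées partielles à deux variables indépendantes," *Ark. Mat. Astr. Fys.*, vol. 26B, 1939.

[19] M. A. Naimark, *Linear Differential Operators, Part I*, Ungar, 1967.

[20] J. Prüss, "On the spectrum of $C_0$-semigroups," *Trans. Amer. Math. Soc.*, vol. 284, 1984.
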